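\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Extreme delays in a two-station queue with prescribed dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the delay in the two-station alternating queue is determined by low-order statistics of its input. The reference input is modulated by a finite, irreducible, aperiodic Markov chain. It has finite variances, and its alternating sums have asymptotic variance $v>0$. A constant is added to the preparation times, so that the mean preparation time exceeds the mean service time by $m\to\infty$. The mean delay of a prepared customer is then asymptotic to $v/m$. Over all inputs with the same joint laws of every two, or every three, customers, its supremum is asymptotic to $v\log^2 m/(\pi^2m)$. If only $m$ and the covariances are prescribed, the constant is four times as large. Under finite fourth moments, the infimum for two or three customers has order $m^{-2}$, while the laws of four customers force the order $m^{-1}$. The extremal inputs depend on $m$ and are again Markov-modulated.
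\end{abstract}

\section{Introduction}\label{s:intro}
Two stations share one server, who must visit them in turn. Each station has an unlimited supply of customers, and begins to prepare a new one as soon as the server leaves. Customer $t$ needs a preparation time $B_t$ and then a service time $A_t$. If the server returns before the preparation is over, he waits for a time $W_t$. If he returns later, the prepared customer suffers a \emph{delay} $V_t$. Writing $y^+=\max\{0,y\}$, we have
\begin{equation}\label{eq:rec}
W_t=(B_t-A_{t-1}-W_{t-1})^+,\qquad V_t=(W_{t-1}+A_{t-1}-B_t)^+,\qquad t\geqslant2.
\end{equation}
The model comes from warehouses in which one picker operates two carousels \cite{park}; there $V_t$ is the time for which a carousel stands ready and unused. See \cite{vlasiou} for the theory with independent input.

Vlasiou, Adan and Boxma \cite{vab} let a Markov chain modulate both sequences. They find the law of the server's wait for mixed-Erlang preparation times, and they interpret their numerical results through the autocorrelation and cross-correlation of the input. Their formulas need the whole chain, whereas data usually give only correlations, or joint laws of a few customers. It is natural to hope for an improvement in which such statistics replace the chain, at least approximately. We determine how far this is possible.

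We fix a Markov-modulated input with finite variances and lengthen every preparation by the same set-up time, so that $m=\e B_t-\e A_t$ tends to infinity. After a change of time unit, this is a system with small fluctuations in which preparation is the bottleneck. The long-run means satisfy $\overline W=(m+\Vb)/2$. Hence the mean delay $\Vb$ is only a correction to the server's wait, but it is the entire cost of randomness. Let $v$ be the asymptotic variance of the alternating sums of $A_t+B_t$, and assume $v>0$. We show that $\Vb\sim v/m$. Although $v$ is a function of the covariances, inputs that share much more than their covariances with the given one can behave quite differently:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Prescribed, at all lags & infimum of $\Vb$ & supremum of $\Vb$\\
\hline
$m$, auto- and cross-covariances & $0$ & $\sim4v\log^2m/(\pi^2m)$\\
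laws of two, or of three, customers & order $m^{-2}$ $(*)$ & $\sim v\log^2m/(\pi^2m)$\\
laws of four customers & order $m^{-1}$ $(*)$ & order $m^{-1}$ $(*)$\\
\hline
\end{tabular}
\end{center}
The entries marked $(*)$ assume finite fourth moments. For the middle row, both extremes are reached by reordering the customers of the given input, and the reordered input is again Markov-modulated.

For Lindley's recursion, where the previous waiting time enters with a plus sign, the Markov-modulated model is solved in \cite{adan}. Dimitriou \cite{dim1,dim2} has extended the transform analysis to autoregressive and multiplicative recursions. That second-order descriptors may predict the ordinary single-server queue badly is shown by Hajek and He \cite{hajek} and by Andersen and Nielsen \cite{andersen}. We know of no earlier determination of the possible range for \eqref{eq:rec}.

The closest mathematical work concerns random walks with limited independence. Narayanan \cite{narayanan} shows that the expected maximum of a walk with $n$ pairwise, or three-wise, independent steps $\pm1$ can have the order $\sqrt n\log n$ allowed by the Rademacher--Menshov inequality; four-wise independence excludes this. Benjamini, Kozma and Romik \cite{bkr} construct a bounded walk with pairwise independent steps. The factor $\pi^{-1}\log n$ is known from triangular truncation of matrices \cite{acn,mathias}. These results suggest both directions of failure. The present paper finds their size for the queue, and does so for a dependent reference input with general marginals. Two constructions make this possible: an exact sign symmetry of Markov-modulated inputs, and a recursive way of balancing real weights with three-wise independent signs.

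Section~\ref{s:model} treats the reference model and the reordering of its customers. Section~\ref{s:long} gives the longest delays, Section~\ref{s:four} the case of four customers, and Section~\ref{s:short} the shortest delays. Examples and a comparison with Lindley's recursion follow in Section~\ref{s:ex}.

\section{Markov-modulated inputs}\label{s:model}
An \emph{input} is a sequence of pairs $(A_t,B_t)$, $t\geqslant1$, of non-negative square-integrable random variables whose means do not depend on $t$. We start from $W_1=V_1=0$ and put
$$
\Vb=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\e V_t .
$$
Let $\tA_t$ and $\tB_t$ be the centred times, and let
$$
c_t=\tA_t+\tB_t,\qquad x_t=(-1)^tc_t .
$$
For an interval $J$ of integers we write $x(J)=\sum_{t\in J}x_t$, and similarly for other sequences. Logarithms are natural.

We call an input \emph{Markov-modulated} if there is a stationary, irreducible, aperiodic chain $\{Z_t\}$ on a finite set such that, given the chain, all the times are independent and the laws of $A_t$ and $B_t$ depend only on $Z_t$. This is the dependence structure of \cite[Eq.~(2.1)]{vab}. We fix one such input, the \emph{reference input}, and add a constant to its preparation times so that $\e B_t-\e A_t=m>0$. The centred times do not depend on $m$. Constants may depend on the reference input, but not on $m$.

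The class $\cM_k$ consists of all inputs in which the pairs of any $k$ customers have the same joint law as in the reference input. The class $\cC$ consists of all inputs with $\e B_t-\e A_t=m$ in which all variances and covariances of the times are as in the reference input. Thus $\cM_4\subset\cM_3\subset\cM_2\subset\cC$.

The reference chain converges geometrically. Hence, for some $C$ and $\rho<1$ and all square-integrable $\phi(c_1)$, we have $|\cov[\phi(c_1),\phi(c_{1+k})]|\leqslant C\rho^k\var[\phi(c_1)]$. In particular $x$ has a smooth spectral density $f(\theta)=\sum_{k\in\mathbb Z}\cov[x_1,x_{1+|k|}]\mathrm e^{ik\theta}$, and
\begin{equation}\label{eq:v}
v:=f(0)=\var[c_1]+2\sum_{k\geqslant1}(-1)^k\cov[c_1,c_{1+k}]=\lim_{|J|\to\infty}\frac{\e[x(J)^2]}{|J|}.
\end{equation}
\emph{We assume throughout that $v>0$.} Let $c_t'$ be the centred version of $c_t\mathbf 1_{[|c_t|\leqslant\kappa]}$, let $c_t''=c_t-c_t'$, and define $x',x'',v',v''$ accordingly. Then $|x_t'|\leqslant2\kappa$. The covariance bound and the inequality $|\sqrt{v'}-\sqrt v|\leqslant\sqrt{v''}$ give
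\begin{equation}\label{eq:trunc}
v''\to0\quad\text{and}\quad v'\to v\qquad\text{as }\kappa\to\infty .
\end{equation}

For any input, put $Y_t=W_t+\tA_t-m/2$, and let $\xi_t=\tB_t-\tA_{t-1}$ with $\xi_1=0$. From \eqref{eq:rec} we get, for $t\geqslant2$,
\begin{gather}
Y_t+Y_{t-1}=c_t+V_t,\label{eq:Y}\\
W_t\leqslant m+|\xi_t|,\qquad V_t\leqslant|\xi_{t-1}|+|\xi_t|.\label{eq:dom}
\end{gather}

\subsection{The mean delay}
We first find the value with which the extremes are to be compared. The proof adapts the squaring argument of Kingman \cite{kingman}.

\begin{theorem}[Reference input]\label{th:ref}
For the reference input, $m\Vb\to v$ as $m\to\infty$.
\end{theorem}
\begin{proof}
The series $\gamma_t=\sum_{k\geqslant1}(-1)^{k-1}\e[c_{t+k}\mid Z_t]$ defines a bounded function of $Z_t$. The variables $D_t=c_t-\gamma_t-\gamma_{t-1}$ are stationary martingale differences for the filtration generated by $(Z_t,A_t,B_t)$, and
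\begin{equation}\label{eq:mart}
x((a,b])=\sum_{a<t\leqslant b}(-1)^tD_t+(-1)^b\gamma_b-(-1)^a\gamma_a .
\end{equation}
So $\e D_t^2=v$ by \eqref{eq:v}. With $U_t=Y_t-\gamma_t$, Equation~\eqref{eq:Y} reads $U_t-V_t=D_t-U_{t-1}$. Square it, and use that $W_t=0$ when $V_t>0$:
$$
\e U_t^2+\e[V_t(m+r_t)]=v+\e U_{t-1}^2,\qquad r_t=V_t-2\tA_t+2\gamma_t .
$$
By \eqref{eq:dom}, $\e U_t^2$ is bounded in $t$, so the averages of $\e[V_t(m+r_t)]$ tend to $v$. Again by \eqref{eq:dom}, for $t\geqslant3$ both $V_t$ and $|r_t|$ are bounded by identically distributed square-integrable variables $G_t$ that do not involve $m$. Therefore $\e[V_t|r_t|]\leqslant\sqrt m\,\e V_t+\e[G_3^2\,;G_3>\sqrt m]$, and
$$
(m-\sqrt m)\Vb-o(1)\leqslant v\leqslant(m+\sqrt m)\Vb+o(1).\qedhere
$$
\end{proof}

\subsection{Delays and alternating sums}
For $s\in\{-1,1\}^n$, let $N(s)$ be the number of $t<n$ with $s_t\neq s_{t+1}$. For $a\geqslant0$ and a random real sequence $y$, define
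$$
\Phi_a(y_1,\ldots,y_n)=\max_s\Bigl\{\sum_{t=1}^ns_ty_t-aN(s)\Bigr\},\qquad
\Gamma_a(y)=\limsup_{n\to\infty}\frac1n\e\Phi_a(y_1,\ldots,y_n).
$$
This is a form of the truncated variation \cite{loch} of the partial sums. The function $\Phi_a$ is non-negative, non-increasing in $a$, subadditive under concatenation, and unchanged by the deletion of zero entries. Moreover, $\Gamma_0(y)$ is the upper average of $\e|y_t|$, and
\begin{equation}\label{eq:sub}
\Gamma_{a+b}(y+z)\leqslant\Gamma_a(y)+\Gamma_b(z),\qquad\Gamma_{\sigma a}(\sigma y)=\sigma\Gamma_a(y)\quad(\sigma>0).
\end{equation}
Let $\partial_J$ be the sum of $|c_t|+|\tA_t|$ over those $t$ that are among the first two or the last two elements of $J$.

\begin{lemma}\label{l:path}
For every input in $\cC$, every interval $J$ and $0<a<m$,
\begin{gather}
V(J)\geqslant|x(J)|-m-\partial_J,\label{eq:low}\\
\Vb\leqslant\Gamma_{m-a}(x)+\sup_t\e[(2\tA_t-a)^+].\label{eq:up}
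\end{gather}
The last term is at most $\var[A_1]/a$, and at most $16\sup_t\e\tA_t^4/a^3$.
\end{lemma}
\begin{proof}
If $i<j$ and $j-i$ is odd, alternating summation of \eqref{eq:Y} gives
$$
(-1)^jx((i,j])+V((i,j])\geqslant Y_i+Y_j\geqslant-m-|\tA_i|-|\tA_j| .
$$
For $|J|\geqslant4$, choose $j$ among the last two elements of $J$ with $(-1)^jx(J)\leqslant0$, and $i$ of the opposite parity among the first two. This yields \eqref{eq:low}, which is trivial for shorter $J$.

Now fix $n$. Let $\tau(t)$ be the first time in $[t,n]$ at which $W$ vanishes, or $n$ if there is none, and put $s_t=-(-1)^{\tau(t)}$ and $y_t=(-1)^tY_t$. Since $V_t>0$ implies $\tau(t)=t$, Equation~\eqref{eq:Y} gives $V_t=s_tx_t-s_t(y_t-y_{t-1})$. A sign change $s_t\neq s_{t+1}$ requires $W_t=0$, and then $(s_t-s_{t+1})y_t=m-2\tA_t$. Summation by parts gives
$$
\sum_{t=1}^nV_t\leqslant\sum_{t=1}^ns_tx_t-(m-a)N(s)+\sum_{t=1}^n(2\tA_t-a)^++|x_1|+|Y_1|+|Y_n| .
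$$
As $\e|Y_n|$ is bounded in $n$, \eqref{eq:up} follows. Finally, $(2y-a)^+\leqslant\min\{y^2/a,16y^4/a^3\}$.
\end{proof}

We also need a way to \emph{collapse} intervals. Let $y$ be supported on disjoint intervals $J\subset[1,n]$. Let $y^*$ equal $y(J)$ at the last point of each $J$ and vanish elsewhere. An interval on which $s$ is constant contributes nothing to $\sum s_t(y_t-y_t^*)$, so
\begin{equation}\label{eq:collapse}
\Phi_a(y-y^*)\leqslant\sum_J\Bigl(2\sum_{t\in J}|y_t|-a\Bigr)^+ .
\end{equation}

\subsection{Reordering the customers}\label{ss:reorder}
Consider the reference input from some time onwards. Fix a state, called $1$, and let $\tau_0$ be the first visit to it. Let $\tau_i$ be the first later visit for which $\tau_i-\tau_{i-1}$ is positive and odd. The customers in $(\tau_{i-1},\tau_i]$ form the $i$-th \emph{tour}. The tours are i.i.d., and their lengths have an exponential moment because the chain $(Z_t,\,t\bmod2)$ is irreducible.

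Tours $2j-1$ and $2j$ form a \emph{couple}. Let $\lambda$ be the mean length of a couple and $\Delta$ the sum of $x$ over it. Both tours have odd length, so \emph{interchanging them replaces $\Delta$ by $-\Delta$}. The boundary terms in \eqref{eq:mart} cancel over a couple. Optional stopping and the renewal-reward theorem therefore give
\begin{equation}\label{eq:Delta}
\e\Delta^2=\e\sum_{\tau_0<t\leqslant\tau_2}D_t^2=\lambda v .
\end{equation}

To keep the state space finite, partition the real line into finitely many intervals. The \emph{type} of customer $t$ consists of $Z_t$ and the intervals containing $\tA_t$ and $\tB_t$. Given all types, the times are still independent. A superscript $\circ$ denotes conditional expectation given all types. By refining the partition we can make $c_t^\circ$ and $\Delta^\circ$ arbitrarily close to $c_t$ and $\Delta$ in $L^2$. We always take it fine enough that $\Delta^\circ$ is not identically zero.

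Fix $K\geqslant0$ and group the couples into \emph{segments}: a segment ends with the first couple at which its sum of $x^\circ$ exceeds $K$ in absolute value. For the $j$-th segment, call this absolute value $H_j$, and call the sign of the sum the \emph{sign} of the segment. The segments are i.i.d.\ strings of customers with a finite mean length $\ell$. To \emph{switch} a segment is to interchange the tours in each of its couples. This changes its sign, and preserves its endpoints and $H_j$.

Finally, cut time into \emph{windows} of length $L$ or $L+1$, decided by independent fair coins, and start the above decomposition afresh in each window. A window is \emph{good} if it contains $R$ complete segments; only its first $R$ segments will be used. By the law of large numbers we can choose $L=L(R)$ so that
\begin{equation}\label{eq:window}
L\sim\ell R\quad\text{and}\quad\p[\text{good}]\to1\qquad\text{as }R\to\infty .
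\end{equation}
In each good window, draw a vector $\eps=(\eps_1,\ldots,\eps_R)$ with fresh randomness, and proceed in one of two ways.
\begin{itemize}
\item[(a)] The law of $\eps$ may depend on $H_1,\ldots,H_R$, and under it the $\eps_j$ are three-wise independent fair signs. Switch segment $j$ if its sign differs from $\eps_j$.
\item[(b)] The law of $\eps$ is fixed, finitely supported, centred, and has identity covariance. For $t$ in segment $j$, let $\mu_t^\pm$ be the value of $(A_t^\circ,B_t^\circ)$ when that segment is given the sign $\pm$. Replace $(A_t,B_t)$ by
\begin{equation}\label{eq:affine}
(A_t,B_t)-(A_t^\circ,B_t^\circ)+\tfrac12(1+\eps_j)\mu_t^++\tfrac12(1-\eps_j)\mu_t^- .
\end{equation}
These pairs are bounded below. Add one constant to all service and preparation times to make them non-negative; this does not affect \eqref{eq:rec}.
\end{itemize}

\begin{lemma}\label{l:reorder}
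Construction (a) gives an input in $\cM_3$, and (b) gives an input in $\cC$. Each has a stationary version in the same class that is Markov-modulated. Given its modulating chain, the sum of the new sequence $x$ over segment $j$ of a good window has mean $\eps_jH_j$.
\end{lemma}
\begin{proof}
Every tour follows a visit to state $1$ and ends in that state. A switch therefore only permutes the factors in the probability of a path, and it preserves the law of the reference input. Switches commute, and they preserve the good windows and the positions of the segments used. Let $\mathcal U$ consist of the window lengths and of the sequence obtained by giving all these segments the sign $+$. Then, given $\mathcal U$, the original signs are independent and fair.

In (a) the new signs are three-wise independent and fair given $\mathcal U$. The data at any three positions are determined by $\mathcal U$ and at most three signs, so their joint law is unchanged. In (b), the last two terms of \eqref{eq:affine} would add up to $(A_t^\circ,B_t^\circ)$ if $\eps_j$ were the original sign. Given $\mathcal U$, the $\eps_j$ have the same first two moments as those signs. The remaining part of \eqref{eq:affine} has mean zero given all types and all $\eps_j$. Hence \eqref{eq:affine} preserves means and covariances.

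As the new modulating state, take the original string of types in the current window, its vector $\eps$ if it is good, and the current position. This is a finite Markov chain. Given this chain, the new times are independent, with laws determined by the current state. The original chain is irreducible and aperiodic, and $L$ and $L+1$ are coprime. So from any state, every state of positive probability can be reached in any sufficiently large number of steps. The new chain is thus irreducible and aperiodic. The joint laws and covariances of its stationary version are limits of time shifts of those just computed, and so they are the same. The last assertion holds by construction.
\end{proof}

We always use the stationary version. By the ergodic theorem for finite chains, a reward earned once per window has long-run mean rate equal to its expectation for one window, divided by $L+\frac12$.

\section{The longest delays}\label{s:long}
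Two lemmas prepare the main theorem of this section. The first shows why pair laws are worth a factor four over covariances: they allow truncation, and a bounded sequence can exploit only the time scales between $m$ and $m^2$.

\begin{lemma}\label{l:fourier}
Let $y$ be centred and weakly stationary, with a Lipschitz spectral density $f$. Then
$$
\limsup_{a\to\infty}\frac{a\,\Gamma_a(y)}{\log^2a}\leqslant\frac{4f(0)}{\pi^2}.
$$
If all $|y_t|$ are bounded by a constant $\beta$, the right-hand side can be replaced by $f(0)/\pi^2$.
\end{lemma}
\begin{proof}
Fix integers $1\leqslant q\leqslant Q$ and put $\Lambda=3+\log(Q/q)$. Extend $s\in\{-1,1\}^n$ by zero to $\mathbb Z$; its total variation is $2N'$, where $N'=N(s)+1$. The moving average $g_t=q^{-1}\sum_{i=0}^{q-1}s_{t-i}$ satisfies
$$
\|g-s\|_1\leqslant(q-1)N',\qquad\|g\|_\infty\leqslant1,\qquad\|g\|_2^2\leqslant n .
$$
Its total variation is at most $2N'$ and its increments are at most $2/q$ in absolute value. Hence
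$$
e_k:=\tfrac12\sum_t(g_{t+k}-g_t)^2\leqslant\min\{2N'k^2/q,\ 2N'k,\ 2n\}.
$$
On $[-\pi,\pi]$ define
$$
w(\theta)=\frac1Q+2q(1-\cos\theta)+\sum_{k\geqslant1}\frac{1-\cos k\theta}{k^2}.
$$
Write $\widehat g(\theta)=\sum_t g_t\mathrm e^{it\theta}$, and let all integrals be over $[-\pi,\pi]$ with respect to $\mathrm d\theta/2\pi$. Parseval's identity, with the sum split at $q$ and $Q$, gives
\begin{equation}\label{eq:energy}
\int w|\widehat g|^2=\frac{\|g\|_2^2}Q+2qe_1+\sum_{k\geqslant1}\frac{e_k}{k^2}\leqslant2N'\Lambda+\frac{3n}Q .
\end{equation}
The series in $w$ equals $\pi|\theta|/2-\theta^2/4$, and $1-\cos\theta\geqslant2\theta^2/\pi^2$. So $w\geqslant Q^{-1}+\pi|\theta|/2+q\theta^2/7$. Using these three terms on the ranges separated by $|\theta|=1/Q$ and $|\theta|=1/q$, we find $\int1/w\leqslant2\Lambda/\pi^2+8/\pi$. Since $f$ is Lipschitz and $|\theta|/w\leqslant2/\pi$,
\begin{equation}\label{eq:dual}
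\int f/w\leqslant2f(0)\Lambda/\pi^2+C_f,
\end{equation}
where $C_f$ depends only on $f$.

Let $\widehat y(\theta)=\sum_{t=1}^{n+q}y_t\mathrm e^{it\theta}$. For every $b>0$,
$$
\sum_tg_ty_t\leqslant\frac b{2\Lambda}\int w|\widehat g|^2+\frac\Lambda{2b}\int\frac{|\widehat y|^2}w
\leqslant bN'+\frac{3bn}{2\Lambda Q}+\frac\Lambda{2b}\int\frac{|\widehat y|^2}w
$$
by \eqref{eq:energy}. The last term does not depend on $s$, and $\e|\widehat y|^2/n\to f$ uniformly by Fej\'er's theorem. In the general case take $q=1$ and $b=a$, so that $g=s$. In the bounded case take $q=\lceil a/\log a\rceil$ and $b=a-\beta q$, so that $\sum(s_t-g_t)y_t\leqslant(a-b)N'$. In both cases \eqref{eq:dual} yields
$$
\Gamma_a(y)\leqslant\frac{3b}{2\Lambda Q}+\frac{f(0)\Lambda^2}{\pi^2b}+\frac{C_f\Lambda}{2b}.
$$
Take $Q=\lceil a^2\rceil$. Then $b\sim a$, while $\Lambda\sim2\log a$ in the first case and $\Lambda\sim\log a$ in the second.
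\end{proof}

The second lemma supplies the vectors for Section~\ref{ss:reorder}. A harmonic spike at a random position is the idea of Menshov's classical example and of \cite{narayanan}; compare also the circulant computations in \cite{mathias}. We need a version that loses no constant and pays for only one sign change per spike.

\begin{lemma}\label{l:spike}
Let $p\geqslant8$ be even, let $d=p$ or $d=4p^2$, and put $R=pd$. There are finitely valued random vectors $\eps\in\mathbb R^R$ and $s\in\{-1,1\}^R$ with $N(s)\leqslant p$ and, as $p\to\infty$,
$$
\e\sum_{j=1}^Rs_j\eps_j\geqslant\Bigl(\frac2\pi-o(1)\Bigr)p\sqrt d\log p .
$$
For $d=p$, the vector $\eps$ is centred with identity covariance, and $|\eps_j|\leqslant\sqrt p+2$. For $d=4p^2$, its entries are three-wise independent fair signs.
\end{lemma}
\begin{proof}
For $1\leqslant j,u\leqslant p$ put
$$
O_{ju}=\frac1{p\sin\bigl(\pi(j-u-\frac12)/p\bigr)}=\frac1{ip}\sum_{k=0}^{p-1}\mathrm e^{i\pi(2k+1)(j-u-\frac12)/p}.
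$$
The second expression writes $O$ as a product of unitary matrices, so $O$ is orthogonal. The entry $O_{ju}$ is positive exactly when $j>u$, and
$$
\sum_j|O_{ju}|\geqslant\frac2\pi\sum_{k=1}^{p/2}\frac1{k-\frac12}\geqslant\frac2\pi\log p .
$$
Let $\mathbf e_U$ be a uniformly chosen coordinate vector, $\mathbf 1$ the vector of ones, and $\zeta$ an independent fair sign. Then
$$
T=\sqrt p\,O\bigl(\mathbf e_U+(\zeta-1)\mathbf 1/p\bigr)
$$
is centred, has identity covariance, and satisfies $|T_j|\leqslant\sqrt p+2$. Let $s_j=-1$ for $j\leqslant U$ and $s_j=1$ otherwise. As $|\langle s,O\mathbf 1\rangle|\leqslant p$, we have $\e\sum s_jT_j\geqslant\sqrt p(\frac2\pi\log p-1)$. Concatenate $p$ independent copies of $(T,s)$, multiplying the $k$-th by $(-1)^k$. There are at most $p$ sign changes in all. This settles $d=p$; call the resulting vectors $T$ and $s$ again.

For $d=4p^2$, put $b=4p$ and round the numbers $\sqrt{b-1}\,T_j$ independently to even integers $S_j$, as follows. A number $2k+y$ with $|y|\leqslant1$ is sent to $2k-2$, $2k$ or $2k+2$ with probabilities $(1-y)^2/8$, $(3-y^2)/4$ and $(1+y)^2/8$. The rounding error has conditional mean $0$ and variance $1$. Thus $\e S_j^2=b$ and $\e[S_jS_k]=0$ for $j\neq k$. Also $|S_j|\leqslant2\sqrt p(\sqrt p+2)+3\leqslant b$.

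Replace $T_j$ by a uniformly random string of $b$ signs with sum $S_j$, and repeat $s_j$ along this string. The product of two signs has mean $(\e S_j^2-b)/(b(b-1))=0$ within a string, and $\e[S_jS_k]/b^2=0$ across strings. Multiply both resulting vectors by one further fair sign. All products of one, two or three distinct entries of $\eps$ now have mean zero, which is three-wise independence. The expected inner product with $s$ has been multiplied by $\sqrt{b-1}$, as required.
\end{proof}

\begin{theorem}[Longest delays]\label{th:long}
Let the reference input have finite variances and $v>0$. As $m\to\infty$,
$$
\sup_{\cM_2}\Vb\sim\sup_{\cM_3}\Vb\sim\frac{v\log^2m}{\pi^2m},\qquad\sup_{\cC}\Vb\sim\frac{4v\log^2m}{\pi^2m}.
$$
The same holds if the suprema are restricted to Markov-modulated inputs.
\end{theorem}
\begin{proof}
Fix $0<\delta<\frac12$. By \eqref{eq:up}, $\Vb\leqslant\Gamma_{(1-\delta)m}(x)+O(1/m)$ on $\cC$. The estimates in Lemma~\ref{l:fourier} involve only $f$ and $\beta$, so they are uniform over our classes. Applying the lemma to $x$ and letting $\delta\to0$ gives the upper bound for $\cC$.

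On $\cM_2$, the sequences $x'$ and $x''$ also have the same spectral densities as in the reference input. Since $\Gamma_{(1-\delta)m}(x)\leqslant\Gamma_{(1-2\delta)m}(x')+\Gamma_{\delta m}(x'')$ and $x'$ is bounded,
$$
\limsup_{m\to\infty}\frac{\pi^2m}{\log^2m}\sup_{\cM_2}\Vb\leqslant\frac{v'}{1-2\delta}+\frac{4v''}\delta .
$$
Let $\kappa\to\infty$, using \eqref{eq:trunc}, and then $\delta\to0$.

For the lower bounds, let $\nu$ be the number of couples in a segment. Wald's identities give $\ell=\lambda\e\nu$ and, for every $u>0$,
$$
\sqrt{\e\nu}\,\|\Delta^\circ\|_2=\|H_1\|_2\leqslant K+u+\sqrt{\e\nu}\,\bigl\|\Delta^\circ\mathbf 1_{[|\Delta^\circ|>u]}\bigr\|_2 .
$$
Here we bounded the overshoot by the last step, and the square of a last step exceeding $u$ by the sum of the squares of all such steps. In view of \eqref{eq:Delta}, we can fix the partition, then $u$, then $K$, independently of $m$, so that
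\begin{equation}\label{eq:eff}
K^2/\ell\geqslant(1-\delta)v .
\end{equation}

Use the vectors of Lemma~\ref{l:spike} in construction (a) if $d=4p^2$, and in (b) if $d=p$. Let $p$ be the least even integer with $K\sqrt d\log p\geqslant\pi m$. Then $K\sqrt d\log p\sim\pi m$. Moreover, $\log p\sim\log m$ in (a), while in (b) $\log p\sim2\log m$ and $\sqrt p=o(m)$.

There are finitely many types. So, given the new modulating chain, the mean of $\partial_J$ is bounded uniformly in $J$ by $O(1)$ in (a) and by $O(\sqrt p)$ in (b). Let $m'=m+o(m)$ be the sum of $m$ and this bound. In a good window, any sign vector divides the $R$ segments into runs of constant sign. Apply \eqref{eq:low} to each run, and use Jensen's inequality and Lemma~\ref{l:reorder}. The conditional mean of the total delay in the window is then at least
$$
\Phi_{m'}(\eps_1H_1,\ldots,\eps_RH_R)-m'\geqslant\sum_{j=1}^Rs_j\eps_jH_j-(p+1)m' .
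$$
The pair $(\eps,s)$ is independent of the original window. By exchangeability of the segments, $\e[H_j\,;\text{good}]$ does not depend on $j$, and it is at least $K\p[\text{good}]$. The expected delay per window is therefore at least
$$
\p[\text{good}]\Bigl(\bigl(\tfrac2\pi-o(1)\bigr)Kp\sqrt d\log p-(p+1)m'\Bigr)=(1-o(1))\,pm .
$$
By \eqref{eq:window} the windows have length $\sim\ell pd$. With \eqref{eq:eff} we obtain
$$
\Vb\geqslant(1-o(1))\frac m{\ell d}\geqslant(1-\delta-o(1))\frac{v\log^2p}{\pi^2m}.
$$
As $\delta$ is arbitrary and $\cM_3\subset\cM_2$, the proof is complete.
\end{proof}

\begin{remark}
The extremal input has to depend on $m$, since Theorem~\ref{th:ref} applies to any fixed modulated input. We have not tried to minimise its number of states. Its conditional laws are restrictions of the original ones, shifted in case (b), so they need not be mixed-Erlang.
\end{remark}

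\section{Prescribed laws of four customers}\label{s:four}
A fourth moment removes the logarithm. The next lemma is a dyadic chaining estimate of the kind used for maxima of four-wise independent walks; see \cite{narayanan} and the references there.

\begin{lemma}\label{l:haar}
If $\e[y(J)^4]\leqslant\sigma^4|J|^2$ for all intervals $J$, then $\Gamma_a(y)\leqslant C\sigma^2/a$ for all $a>0$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. Since $\Gamma_0(y)\leqslant1$, we may assume $a>1$. Choose $r$ with $2^r\leqslant a^2<2^{r+1}$; it suffices to consider $n$ divisible by $2^r$. Let $s^{(j)}$ be obtained by averaging $s$ over the dyadic intervals of length $2^j$. The difference $s^{(j)}-s^{(j+1)}$ is constant on these intervals, is bounded by $1$, and is non-zero on at most $2N(s)$ of them. Put $a_j=2^{(j-r)/4}a/12$, so that $2\sum_{j<r}a_j\leqslant a$. From $|z|\leqslant a_j+z^4/a_j^3$ we get
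$$
\sum_ts_ty_t\leqslant aN(s)+\sum_{j<r}a_j^{-3}\sum_{|J|=2^j}y(J)^4+\sum_{|J|=2^r}|y(J)|,
$$
where the intervals are dyadic. The last two terms do not involve $s$. Their mean is at most $n\sum_{j<r}2^ja_j^{-3}+n2^{-r/2}\leqslant Cn/a$.
\end{proof}

\begin{theorem}[Four customers]\label{th:four}
Let the reference input have finite fourth moments and $v>0$. There are constants $C_1,C_2>0$ such that, for all large $m$, every input in $\cM_4$ satisfies $C_1/m\leqslant\Vb\leqslant C_2/m$.
\end{theorem}
\begin{proof}
The second and fourth moments of $x(J)$ are those of the reference input. By \eqref{eq:mart} and Burkholder's inequality, $\e[x(J)^4]=O(|J|^2)$. Lemma~\ref{l:haar} and \eqref{eq:up} with $a=m/2$ give the upper bound.

H\"older's inequality gives $\e[x(J)^2]\leqslant(\e|x(J)|)^{2/3}(\e[x(J)^4])^{1/3}$. So $\e|x(J)|\geqslant\alpha\sqrt{|J|}$ for some $\alpha>0$ and all long $J$. If $|J|=\lceil(3m/\alpha)^2\rceil$ and $m$ is large, \eqref{eq:low} gives $\e V(J)\geqslant m$. Summing over consecutive intervals of this length proves the lower bound.
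\end{proof}

\section{The shortest delays}\label{s:short}
To shorten the delay, we keep the alternating sums small most of the time and let rare long runs supply their variance. For unit weights, mixing balanced strings with rare constant ones is a known device \cite{pass}; see also \cite{bkr}. Unequal weights do not cancel, and what is left would still cost order $1/m$. We therefore treat the differences as new weights and repeat, in the spirit of the differencing method \cite{kk}.

\begin{lemma}\label{l:balance}
There is an absolute constant $C$ with the following property. Let $H_1,H_2,\ldots$ be i.i.d.\ and non-negative with $\e H_1^4\leqslant\sigma^4$, and let $a>0$. Then there are signs $\eps_j$, three-wise independent and fair given the sequence $H$, such that the sequence $\eps H=(\eps_jH_j)$ satisfies $\Gamma_a(\eps H)\leqslant C\sigma^3/a^2$.
\end{lemma}
\begin{proof}
By scaling, the assertion depends only on $a/\sigma$; let $\sigma=1$. For $a\leqslant520$, independent signs will do if $C\geqslant520^2$. For $a>520$ we deduce the assertion from its validity, for all laws, at the ratio $2^{-1/4}\cdot0.95a<0.8a$. The lemma then follows by induction. Let $h$ be the largest even integer with $h\leqslant a/260$, so that $h\geqslant a/520$.

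\emph{The signs.} Divide the indices into blocks, each consisting of $h$ consecutive rows of length $h$. Independently of $H$ and of the other blocks, treat each block as follows.
\begin{itemize}
\item[(i)] With probability $h^{-2}$, give all its entries one common fair sign.
\item[(ii)] With probability $(h-1)/(2h)$, choose an ordered pair of distinct rows uniformly. Give the entries of the first the sign $+$ and those of the second the sign $-$.
\item[(iii)] With the remaining probability, assign no signs yet.
\end{itemize}
Call the rows without signs \emph{free}, and choose a uniform perfect matching in each of them. List the matched pairs by their first elements, and let $H_k'$ be the absolute difference of the two weights in the $k$-th pair. The $H_k'$ are i.i.d., with fourth moment at most $\e\max\{H_1,H_2\}^4\leqslant2$. The induction hypothesis provides signs $\eps_k'$, which we draw using only $H'$ and fresh randomness, such that
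\begin{equation}\label{eq:ind}
\tfrac12\Gamma_{0.95a}(\eps'H')\leqslant\frac{2^{-1/4}C}{(0.95a)^2}\leqslant\frac{0.94\,C}{a^2}.
\end{equation}
In the $k$-th pair, give the sign $\eps_k'$ to the larger weight (the earlier one in case of a tie), and $-\eps_k'$ to the other.

\emph{Independence.} Any three of the $\eps_j$ involve at most three of the $\eps_k'$. Their law given $H$ is therefore the same as if the $\eps_k'$ were fully independent and fair. In that case the blocks are independent, and the law of a block is invariant under a global change of sign and under permutations within rows. The sums $S_i$ of the signs in its rows satisfy
$$
\e S_i^2=h^2\Bigl(\frac1{h^2}+\frac{h-1}{2h}\cdot\frac2h\Bigr)=h,\qquad
\e[S_iS_k]=h^2\Bigl(\frac1{h^2}-\frac{h-1}{2h}\cdot\frac2{h(h-1)}\Bigr)=0\quad(i\neq k).
$$
As in Lemma~\ref{l:spike}, this gives three-wise independence.

\emph{The cost.} Let $F$ be the total weight of a row. Then $\e F\leqslant h$ and $\e[(F-\e F)^4]=O(h^2)$, so
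\begin{equation}\label{eq:row}
\e[(2F-4h)^+]\leqslant2h^{-3}\,\e[(F-\e F)^4]=O(1/h).
\end{equation}
Here and in the rest of this proof, implied constants are absolute and do not involve $C$. Write $\eps H=y^{(1)}+y^{(2)}+y^{(3)}$, where the three terms are supported on the blocks of kind (i), the chosen rows in blocks of kind (ii), and the free rows. Clearly $\Gamma_0(y^{(1)})\leqslant h^{-2}$.

Collapse $y^{(2)}$ over whole blocks. By \eqref{eq:collapse} and \eqref{eq:row}, $\Gamma_{8h}(y^{(2)}-y^{(2)*})=O(h^{-3})$. Each block sum is zero or a difference of two independent copies of $F$. The block sums are thus i.i.d.\ and centred, with fourth moment $O(h^2)$. Lemma~\ref{l:haar} applies to them with $\sigma^2=O(h)$. There is one block per $h^2$ indices, so $\Gamma_h(y^{(2)*})=O(h^{-2})$.

Collapse $y^{(3)}$ over rows. By \eqref{eq:collapse} and \eqref{eq:row}, $\Gamma_{4h}(y^{(3)}-y^{(3)*})=O(h^{-2})$. Let $n$ be a multiple of $h^2$. The sums of the free rows in $[1,n]$ are sums of consecutive terms of $\eps'H'$, and together they use an initial piece of at most $n/2$ terms. A sign vector for $y^{(3)*}$ induces one on this piece with the same inner product and no more sign changes. It can be extended to $n/2$ terms, with at most one more change, without decreasing the inner product. Hence $\Gamma_{0.95a}(y^{(3)*})\leqslant\frac12\Gamma_{0.95a}(\eps'H')$.

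Since $8h+h+4h+0.95a\leqslant a$, Equations~\eqref{eq:sub} and \eqref{eq:ind} give
$$
\Gamma_a(\eps H)\leqslant O(h^{-2})+0.94\,C/a^2\leqslant C/a^2,
$$
provided that $C$ is a sufficiently large absolute constant.
\end{proof}

\begin{theorem}[Shortest delays]\label{th:short}
Let the reference input have finite fourth moments and $v>0$. There are constants $C_1,C_2>0$ such that, for all large $m$,
$$
\frac{C_1}{m^2}\leqslant\inf_{\cM_2}\Vb\leqslant\inf_{\cM_3}\Vb\leqslant\frac{C_2}{m^2}.
$$
The upper bound is achieved by a Markov-modulated input. The lower bound needs only finite variances.
\end{theorem}
\begin{proof}
Take an input in $\cM_2$. The second moments and mixed moments of $x(J)$, $x'(J)$ and $x''(J)$ are those of the reference input. By \eqref{eq:v} and \eqref{eq:trunc}, we can fix $\kappa$ so that $\e[x(J)x'(J)]\geqslant v|J|/2$ for all long $J$. Multiplying \eqref{eq:low} by $|x'(J)|$, which is at most $2\kappa|J|$, gives
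$$
\tfrac12v|J|\leqslant\|x'(J)\|_2\,\bigl(m+\|\partial_J\|_2\bigr)+2\kappa|J|\,\e V(J).
$$
The first term on the right is $O(m\sqrt{|J|})$. If $|J|=\lceil\alpha m^2\rceil$ for a large constant $\alpha$, it follows that $\e V(J)\geqslant v/(8\kappa)$. Summing over consecutive intervals proves the lower bound.

For the upper bound, let $\Sigma$ be the sum of $|c_t|$ over a couple. Conditioning on the chain and using Minkowski's inequality shows that $\e\Sigma^4<\infty$. The sum of $|c_t^\circ|$ over a couple is at most $\Sigma^\circ$, so its fourth moment is at most $\e\Sigma^4$. Choose the partition so that
$$
\e|c_1-c_1^\circ|\leqslant m^{-2}\qquad\text{and}\qquad\e[(\Delta^\circ)^2]\geqslant\lambda v/2,
$$
and take $K=0$. Then $H_1$ is distributed as $|\Delta^\circ|$ conditioned to be non-zero. By the Cauchy--Schwarz inequality, $\p[\Delta^\circ\neq0]\geqslant(\lambda v/2)^2/\e\Sigma^4$. So $\e H_1^4$ is bounded uniformly in $m$.

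Take the signs of Lemma~\ref{l:balance} for $a=m/3$. For all sufficiently large $R$,
\begin{equation}\label{eq:R}
\e\Phi_a(\eps_1H_1,\ldots,\eps_RH_R)=O(R/m^2).
\end{equation}
Apply construction (a) with the conditional law of $(\eps_1,\ldots,\eps_R)$ given $(H_1,\ldots,H_R)$. Let $x$ now denote the new sequence, and $x^\circ$ its mean given the new chain. Write $x^\circ=y+z$, where $y$ is supported on the segments used in good windows and $z$ on the remaining customers. Let $y^*$ be $y$ collapsed over couples. We bound the four terms of $x=(x-x^\circ)+z+(y-y^*)+y^*$.

Reordering preserves the sum of $|c_t-c_t^\circ|$ over a window, so $\Gamma_0(x-x^\circ)\leqslant m^{-2}$. By \eqref{eq:window} and the law of large numbers, the fraction of remaining customers tends to zero as $R\to\infty$. Since $x^\circ$ is bounded, $\Gamma_0(z)\leqslant m^{-2}$ for large $R$. A window contains at most $L$ couples, so \eqref{eq:collapse} gives $\Gamma_a(y-y^*)\leqslant16\,\e\Sigma^4/a^3$. The non-zero entries of $y^*$ in a good window are $\eps_1H_1,\ldots,\eps_RH_R$, and $R\leqslant L$ for large $R$. As $\Phi_a$ is non-negative and subadditive, \eqref{eq:R} gives $\Gamma_a(y^*)=O(m^{-2})$.

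Altogether $\Gamma_{2m/3}(x)=O(m^{-2})$, and \eqref{eq:up} gives $\Vb=O(m^{-2})$. By Lemma~\ref{l:reorder}, the input is Markov-modulated and lies in $\cM_3$.
\end{proof}

Unlike Theorem~\ref{th:long}, Theorems~\ref{th:four} and \ref{th:short} identify orders only. We have not determined their best constants.

\begin{remark}[Covariances only]
The infimum over $\cC$ is zero. Multiply all centred times by one independent factor, equal to $\delta^{-1/2}$ with probability $\delta$ and to $0$ otherwise, and add a common constant to keep the times non-negative. The covariances are unchanged, while \eqref{eq:dom} gives $\Vb=O(\sqrt\delta)$.
\end{remark}

\section{Examples}\label{s:ex}
\noindent\textbf{First example.} Let successive customers be independent, as in the benchmark cases of \cite[Section~2.3]{vab}. Then $v=\var[A]+\var[B]+2\cov[A,B]$, so positive cross-correlation lengthens the delay for large $m$. The inputs in $\cM_3$ have the same cross-correlation, zero autocorrelation at every lag, and independence between any three customers. Yet the ratio of their mean delay to the benchmark ranges from order $1/m$ to $(1+o(1))(\log m/\pi)^2$. This is an asymptotic statement, and the upper ratio grows slowly.

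\medskip
\noindent\textbf{Second example.} Let the reference chain have two states and second eigenvalue $\vartheta\in(-1,1)$. Then \eqref{eq:v} gives
$$
v=\e\bigl[\var[c_1\mid Z_1]\bigr]+\frac{1-\vartheta}{1+\vartheta}\,\var\bigl[\e[c_1\mid Z_1]\bigr].
$$
Suppose that the mean of $A+B$ differs between the two states. For large $m$, negative autocorrelation then lengthens the delay and positive autocorrelation shortens it. The longer waits reported in \cite{vab} occur for autocorrelations of alternating sign, which points in the same direction.

\medskip
\noindent\textbf{Third example.} For Lindley's recursion there is no analogue of the upper bound in Theorem~\ref{th:long}. Index a block of $2^r$ customers by binary vectors $t$, in their natural order. Use the standard three-wise independent signs $\eps_t=\zeta(-1)^{\langle\alpha,t\rangle}$, where $\alpha$ is a uniform binary vector and $\zeta$ a fair sign, chosen afresh for each block. Let the interarrival times be $3/2$ and the service times $1+\eps_t$, so that the load is $2/3$.

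For $0\leqslant j<r$, the lowest non-zero digit of $\alpha$ is digit $j$ with probability $2^{-j-1}$. Half of the block then consists of strings of $2^j$ plus signs, and the average wait after the steps of the block is at least $2^j/8$. The mean wait is thus at least $r/16$, which is unbounded although the laws of three customers are fixed. In the alternating queue the same information gives a finite worst case, and Theorem~\ref{th:long} gives its asymptotic value.

\begin{thebibliography}{99}
\bibitem{adan} I.~J.~B.~F. Adan and V.~G. Kulkarni. Single-server queue with Markov-dependent inter-arrival and service times. \emph{Queueing Systems}, 45:113--134, 2003.
\bibitem{andersen} A.~T. Andersen and B.~F. Nielsen. On the use of second-order descriptors to predict queueing behavior of MAPs. \emph{Naval Research Logistics}, 49:391--409, 2002.
\bibitem{acn} J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra and its Applications}, 170:117--135, 1992.
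\bibitem{bkr} I.~Benjamini, G.~Kozma, and D.~Romik. Random walks with $k$-wise independent increments. \emph{Electronic Communications in Probability}, 11:100--107, 2006.
\bibitem{dim1} I.~Dimitriou. On Markov-dependent reflected autoregressive processes and related models. arXiv:2404.10361, 2024.
\bibitem{dim2} I.~Dimitriou. On a class of multiplicative Lindley-type recursions with Markov-modulated dependencies. arXiv:2508.20495, 2025.
\bibitem{hajek} B.~Hajek and L.~He. On variations of queue response for inputs with the same mean and autocorrelation function. \emph{IEEE/ACM Transactions on Networking}, 6:588--598, 1998.
\bibitem{kk} N.~Karmarkar and R.~M. Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.
\bibitem{kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem{loch} R.~M. {\L}ochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. \emph{Stochastic Processes and their Applications}, 121:378--393, 2011.
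\bibitem{mathias} R.~Mathias. The Hadamard operator norm of a circulant and applications. \emph{SIAM Journal on Matrix Analysis and Applications}, 14:1152--1167, 1993.
\bibitem{narayanan} S.~Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910, 2018. Journal version: Three-wise independent random walks can be slightly unbounded. \emph{Random Structures \& Algorithms}, 61, 2022.
\bibitem{park} B.~C. Park, J.~Y. Park, and R.~D. Foley. Carousel system performance. \emph{Journal of Applied Probability}, 40:602--612, 2003.
\bibitem{pass} B.~Pass and S.~Spektor. On Khintchine type inequalities for $k$-wise independent Rademacher random variables. arXiv:1708.08775, 2017.
\bibitem{vlasiou} M.~Vlasiou. A non-increasing Lindley-type equation. \emph{Queueing Systems}, 56:41--52, 2007.
\bibitem{vab} M.~Vlasiou, I.~J.~B.~F. Adan, and O.~J. Boxma. A two-station queue with dependent preparation and service times. \emph{European Journal of Operational Research}, 195:104--116, 2009. arXiv:1404.5554.
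\end{thebibliography}

\end{document}
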